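\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pivot}{\mathsf{Pivot}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\Divide}{\mathsf{Divide}}
\newcommand{\A}{\mathbf{A}}

\title{\textbf{Quasi-Polynomial Algorithms for Exact EFX with Almost Unenvied Charity under Additive Valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the computation of partial allocations that are exactly envy-free up to any good (EFX), for agents with nonnegative additive valuations. Such allocations are known to exist with the added properties that nobody envies the unallocated goods and that everybody receives her residual maximin share (RMMS). The known constructions have at best pseudopolynomial running-time bounds, and their polynomial-time variants give up exact EFX.

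We keep EFX exact and improve on the pseudopolynomial bound. For every fixed $\varepsilon\in(0,1)$ and any number of agents, a deterministic quasi-polynomial algorithm finds a partial EFX allocation in which each agent values the set of unallocated goods at most $1+\varepsilon$ times her own bundle. She also receives $2/3$ of her AnyPrice share, hence of her maximin share, and $1-\varepsilon$ of her RMMS. The algorithm withholds a small fraction of the available goods before each improvement step. An anti-concentration argument shows that this makes every improvement large on a fixed scale with quasi-polynomially many levels.

For a fixed number of agents and fixed $\varepsilon$, we obtain the same guarantees in polynomial time. For any number of agents and fixed $\varepsilon$, we also compute in polynomial time a partial EFX allocation that gives every agent $1/2-\varepsilon$ of her truncated proportional share. The constant $1/2$ is best possible for that share.
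\end{abstract}

\section{Introduction}

A set $M$ of $m$ indivisible goods is to be divided among a set $N$ of $n$ agents. Agent $i$ has a nonnegative additive valuation $v_i$. A \emph{partial allocation} $\A=\langle A_1,\ldots,A_n\rangle$ consists of disjoint bundles, and the remaining goods form its \emph{pool} $F$, also called the charity. We ask how fast one can find a partial allocation that is exactly EFX and does not waste much.

\paragraph{Envy-based fairness.}
The allocation $\A$ is \emph{envy-free up to any good} (EFX)~\cite{CKMPSW19} if
\[
v_i(A_i)\ge v_i(A_j\setminus\{g\})\qquad\text{for all }i,j\in N\text{ and }g\in A_j.
\]
This includes goods $g$ of value zero. It is open whether a complete EFX allocation always exists, whereas the empty allocation is trivially EFX. Chaudhury, Kavitha, Mehlhorn and Sgouritsa~\cite{CKMS21} proved that there is always a partial EFX allocation whose pool nobody envies. Their procedure repeatedly lets an agent exchange her bundle for an inclusion-minimal envied subset of the pool. Each exchange raises one utility, possibly by very little, so the resulting time bound is pseudopolynomial. They obtain polynomial time by relaxing both EFX and the pool condition by a factor $1+\varepsilon$.

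\paragraph{Share-based fairness.}
We use four benchmarks for agent $i$.
\begin{itemize}[itemsep=1pt]
\item The \emph{maximin share} $\mu_i$ (MMS) is the largest $t$ such that $M$ has a partition into $n$ bundles of value at least $t$~\cite{B11}.
\item The \emph{AnyPrice share} $\tau_i$ (APS) is the largest $t$ such that, under all nonnegative prices that sum to one, some bundle of value at least $t$ costs at most $1/n$~\cite{BEF21}.
\item The \emph{residual maximin share} $\rho_i$ (RMMS) is the largest $t$ such that, whenever $k<n$ disjoint bundles of value less than $t$ are removed, the rest has a partition into $n-k$ bundles of value at least $t$~\cite{F25,AFMMR26}.
\item The \emph{truncated proportional share} $s_i$ (TPS) is the largest $s$ with $\sum_{g}\min\{v_i(g),s\}\ge ns$~\cite{BEF22}.
\end{itemize}

\paragraph{Combining the two.}
Akrami and Rathi~\cite{AR25} showed that partial EFX is compatible with $2/3$-MMS. Their algorithm is pseudopolynomial for the factor $2/3-\varepsilon$, and polynomial if EFX is also approximated. The existence result was later extended to RMMS~\cite{F25,AFMMR26}.

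Our starting point is the work of Akrami, Ashuri and Mehlhorn~\cite{AAM26}. They make this construction run in polynomial time, with a $\frac{2n}{3n-1}$-APS guarantee, for the weaker notion of envy-freeness up to one less-preferred good (EFL). Their key lemma says that every EFL repair crosses one of polynomially many fixed utility levels. That argument does not cover EFX. To our knowledge, for exact EFX and arbitrary $n$, no bound better than pseudopolynomial was known either for a constant fraction of MMS or for a pool worth at most a constant multiple of each agent's bundle.

\subsection{Main Results}

Throughout, valuations are nonnegative, rational and additive, and $\ell$ is the binary length of the input. All algorithms in the theorems are deterministic.

\begin{theorem}[Exact EFX with an almost unenvied pool]\label{thm:charity}
Given a rational $\varepsilon\in(0,1)$ and a partial EFX allocation $\A^0$, for instance the empty one, we can compute in time $m^{O(\varepsilon^{-1}\log(nm))}\poly(\ell)$ a partial EFX allocation $\A$ with pool $F$ such that
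\[
v_i(A_i)\ge v_i(A_i^0)\qquad\text{and}\qquad v_i(F)\le(1+\varepsilon)\,v_i(A_i)\qquad(i\in N).
\]
\end{theorem}

\begin{theorem}[Adding share guarantees]\label{thm:shares}
For every fixed $\varepsilon\in(0,1)$, we can compute in time $m^{O(\varepsilon^{-1}\log(nm))}\poly(\ell)$ a partial EFX allocation with
\begin{equation}\label{eq:goal}
v_i(A_i)\ge\max\Bigl\{\tfrac23\tau_i,\ (1-\varepsilon)\rho_i\Bigr\}
\qquad\text{and}\qquad
v_i(F)\le(1+\varepsilon)\,v_i(A_i)\qquad(i\in N).
\end{equation}
\end{theorem}

Since $\tau_i\ge\mu_i$, the partial EFX and $2/3$-MMS allocations of~\cite{AR25} can be found in time $m^{O(\log(nm))}\poly(\ell)$ with no loss in either guarantee. Some loss in RMMS is unavoidable unless NP has quasi-polynomial algorithms, because finding an RMMS-feasible partition is weakly NP-hard~\cite[Proposition~21]{F25}.

\begin{theorem}[Polynomial time for a fixed number of agents]\label{thm:fixed}
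There is a computable function $f$ such that, for every rational $\varepsilon\in(0,1)$, a partial EFX allocation satisfying \eqref{eq:goal} can be computed in time $f(n,\varepsilon)\poly(\ell)$.
\end{theorem}

\begin{theorem}[Polynomial time for any number of agents]\label{thm:poly}
For every integer $K\ge1$, we can compute in time $m^{O(K)}\poly(\ell)$ a partial EFX allocation with
\[
v_i(A_i)\ge\frac{K}{2K+1}\,s_i\ge\frac{K}{2K+1}\,\tau_i\qquad(i\in N).
\]
\end{theorem}

The limit $1/2$ is optimal for TPS even without EFX~\cite{BEF22}: with $2n-1$ goods of value one, $s_i=2-1/n$ and some agent receives at most one good.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Envy & Share & $v_i(F)/v_i(A_i)$ & Time\\
\midrule
\cite{CKMS21} & EFX & $\frac12$-MMS & $\le1$ & pseudopolynomial\\
\cite{AR25} & EFX & $(\frac23-\varepsilon)$-MMS & -- & pseudopolynomial\\
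\cite{AR25} & $(1-\varepsilon)$-EFX & $(\frac23-\varepsilon)$-MMS & -- & polynomial\\
\cite{AAM26} & EFL & $\frac{2n}{3n-1}$-APS & empty pool & polynomial\\
\midrule
Theorem~\ref{thm:shares} & EFX & $\frac23$-APS, $(1-\varepsilon)$-RMMS & $\le1+\varepsilon$ & quasi-polynomial\\
Theorem~\ref{thm:fixed} & EFX & $\frac23$-APS, $(1-\varepsilon)$-RMMS & $\le1+\varepsilon$ & polynomial for fixed $n$\\
Theorem~\ref{thm:poly} & EFX & $(\frac12-\varepsilon)$-TPS & -- & polynomial\\
\bottomrule
\end{tabular}
\caption{Algorithms for additive valuations and fixed $\varepsilon$.}\label{tab}
\end{table}

Table~\ref{tab} compares these results with earlier ones. We do not recover everything in~\cite{CKMS21}: there the pool is exactly unenvied and has fewer than $n$ goods. We bound only its value, and only up to the factor $1+\varepsilon$.

\subsection{Technical overview}

A rival bundle may contain a good that is worthless to the observer. EFX then forbids any envy toward that bundle, however slight. An exact algorithm therefore cannot ignore small improvements. Our approach is to prevent them from being offered.

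\paragraph{Few possible exchanges.}
From an available set $R$ we always take an envied subset of minimum \emph{cardinality}. We can choose it to consist of the best few goods of $R$ for some agent. Thus only $nm$ numbers, the prefix sums of $R$ in the agents' orders, can become a new utility.

\paragraph{Thinning.}
We obtain $R$ by withholding each available good with a small probability $\theta$. Consider one prefix. If it contains $r$ goods with well-separated subset sums, its value falls in a given short interval with probability at most $(1-\theta)^r$. If it does not, all its subset sums lie near integer combinations of fewer than $r$ item values. These combinations form a set $Q_i$ of size $m^{O(r)}$ that does not depend on the pool.

So an agent whose utility is at distance $\Delta$ from $Q_i$ is unlikely to be offered a gain below about $\Delta/m$. Larger gains move her utility geometrically away from one point of $Q_i$ or toward the next. Taking $r$ of order $\theta^{-1}\log(nm)$ handles all prefixes at once, and the choice of $R$ can be derandomized.

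\paragraph{Shares.}
In the lone-divider method, the divider's bundles must remain acceptable after thinning. This costs a factor $1-\varepsilon$ of RMMS. At $2/3$ of APS it costs nothing, because the divider can give every bundle either at most four goods or a $25\%$ surplus.

\paragraph{Organization.}
Section~\ref{sec:engine} sets up the operations shared by all our algorithms. Section~\ref{sec:thin} develops thinning and proves Theorem~\ref{thm:charity}. Sections~\ref{sec:shares}, \ref{sec:fixed} and~\ref{sec:poly} prove the other three theorems. The last two of these sections use separate arguments that do not involve thinning.

\subsection{Further related work}

\emph{Existence and complexity of EFX.}
For additive valuations, complete EFX allocations exist for three agents~\cite{CGM24} and, by a recent preprint, for four~\cite{Four}. They need not exist for submodular valuations~\cite{NoEFX}. For that class, finding one takes exponentially many value queries even with two identical agents~\cite{PR20}. The pseudopolynomial algorithm of~\cite{CKMS21} also dominates the running time of later algorithms that call it~\cite{LKM26}.

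\emph{Exact partial EFX in polynomial time.}
Caragiannis, Gravin and Huang~\cite{CGH19} compute in polynomial time a partial EFX allocation with a constant fraction of the optimal Nash welfare. Their algorithm only removes goods from a fixed family of bundles, an idea we reuse in Section~\ref{sec:poly}. Their output can serve as $\A^0$ in Theorem~\ref{thm:charity}, which preserves its welfare guarantee.

\emph{Techniques.}
The invariants of Section~\ref{sec:engine} come from~\cite{AR25,F25,AAM26}. We follow~\cite{AAM26} in measuring progress against fixed combinations of item values and in lowering a threshold after a failed division. The dichotomy in Lemma~\ref{lem:anti} is an approximate form of the elementary dissociated-set argument in inverse Littlewood--Offord theory; see Tao and Vu~\cite{TV09}.

\section{Preliminaries}\label{sec:prelim}

We assume $n,m\ge2$, the other cases being trivial. After scaling, all values are integers. Let $U=\max\{2,\max_i v_i(M)\}$, so $\log U\le\poly(\ell)$. Each agent fixes an order of the goods by nonincreasing value. An \emph{$i$-prefix} of a set $R$ consists of the first $j$ goods of $R$ in the order of agent $i$, for some $j\ge1$.

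The shares satisfy
\begin{equation}\label{eq:chain}
\tfrac12s_i\le\rho_i\le\mu_i\le\tau_i\le s_i\le v_i(M)/n
\qquad\text{and}\qquad
\rho_i\ge\tfrac{2n}{3n-1}\,\tau_i .
\end{equation}
The last inequality is~\cite[Theorem~1.4]{AAM26}, and the chain from $\rho_i$ to $v_i(M)/n$ is in~\cite{F25,BEF21,BEF22}. For the first inequality, define the additive \emph{truncated valuation} by $\bar v_i(g)=\min\{v_i(g),s_i\}$, so that $\bar v_i(M)=ns_i$. Suppose $s_i>0$ and remove $k<n$ bundles of value below $s_i/2$. At least $(n-k)s_i$ truncated value remains. Fill bags with the remaining goods in nonincreasing order, closing each bag when it reaches $s_i/2$. A closed bag has truncated value at most $s_i$, so at least $n-k$ bags are closed.

The number $s_i$ is computable in polynomial time~\cite{BEF22}. It is zero if agent $i$ values fewer than $n$ goods positively. Otherwise $\mu_i\ge1$.

We use the following form of the envy-free matching lemma.

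\begin{lemma}[{\cite{AS22}; \cite[Lemma~4.3]{AAM26}}]\label{lem:match}
Consider a bipartite graph between $p\ge1$ agents and $p$ bundles in which every bundle has a neighbor. In polynomial time one can find a nonempty matching such that no unmatched agent is adjacent to a matched bundle.
\end{lemma}

\section{Allocation at fixed thresholds}\label{sec:engine}

Fix thresholds $t_i\ge0$. A \emph{state} consists of a set $H$ of assigned agents with disjoint bundles $A_i$. Write $u_i=v_i(A_i)$ for $i\in H$. Let $P=N\setminus H$ and $p=|P|$, and let $F$ be the pool. We require:
\begin{enumerate}[label=(I\arabic*),itemsep=1pt]
\item $u_i\ge t_i$ for $i\in H$;
\item $v_j(A_i)<t_j$ for $j\in P$ and $i\in H$;
\item the allocation is EFX among the agents of $H$.
\end{enumerate}
In the \emph{initial state}, $H=\{i:t_i=0\}$ and all bundles are empty. No operation below removes an agent from $H$.

An agent $i\in H$ \emph{wants} a set $S$ if $v_i(S)>u_i$. An agent $j\in P$ wants $S$ if $v_j(S)\ge t_j$. A set is \emph{wanted} if some agent wants it, and \emph{safe} if none of its proper subsets is wanted. The empty set is never wanted.

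For a wanted set $R\subseteq F$, define $\Pivot(R)$ as follows. Every agent $i$ who wants $R$ proposes the shortest $i$-prefix of $R$ that she wants. Choose a shortest proposal $Z$, breaking ties in favor of unassigned agents, and return $(b,Z)$, where $b$ is its proposer.

\begin{lemma}[Swaps]\label{lem:swap}
Let $(b,Z)=\Pivot(R)$. Then $Z$ is safe. If $b\in H$, then giving $Z$ to $b$ and returning $A_b$ to the pool preserves (I1)--(I3) and strictly increases $u_b$.
\end{lemma}

\begin{proof}
An agent who wants some $j$ goods of $R$ also wants her prefix of length $j$. Hence no subset of $R$ with fewer than $|Z|$ goods is wanted, and $Z$ is safe. Suppose $b\in H$. By the tie-breaking rule no unassigned agent wants $Z$, which gives (I2). Safety says that every assigned agent is EFX toward $Z$. Agent $b$ improves and no other bundle changes, so (I1) and (I3) hold.
\end{proof}

We call this operation a \emph{swap}.

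\begin{lemma}[Admissions]\label{lem:admit}
Suppose $p\ge1$ and we are given $p$ disjoint safe subsets of $F$, each wanted by an unassigned agent. In polynomial time we can assign at least one more agent, preserving (I1)--(I3) and all old bundles.
\end{lemma}

\begin{proof}
Join each unassigned agent to the given sets that she wants, and allocate along the matching of Lemma~\ref{lem:match}. This gives (I1) and (I2). By (I2) for the old state, a new agent does not envy an old bundle. By safety, a proper subset of a new bundle is worth at most $u_i$ to an old agent $i$, and less than $t_j$ to a new agent $j$. This gives (I3).
\end{proof}

A \emph{round} takes $p$ disjoint wanted subsets of $F$ and applies $\Pivot$ to each. If some proposer is assigned, the round performs that one swap. Otherwise it applies Lemma~\ref{lem:admit} to the $p$ returned sets. At most $n$ rounds are admissions, so it remains to bound the number of swaps.

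\section{Long swaps from thinning}\label{sec:thin}

Put
\[
\theta=\frac1{\lceil10/\varepsilon\rceil},\qquad r=\theta^{-1}\lceil\log_2(4nm)\rceil,
\qquad\text{so that}\qquad(1-\theta)^r\le\frac1{4nm}.
\]
For a set $G$, let $G_\theta$ be the random subset obtained by deleting each good independently with probability $\theta$. Markov's inequality, applied to the deleted value, gives
\begin{equation}\label{eq:markov}
\Pr\bigl[v_i(G_\theta)\ge(1-2\theta)v_i(G)\bigr]\ge\tfrac12 .
\end{equation}

\subsection{A fixed scale of utility levels}

For agent $i$ and a number $u$, define
\[
Q_i=\Bigl\{\sum_{g\in D}c_gv_i(g):\ D\subseteq M,\ |D|\le r,\ c_g\in\mathbb Z,\ |c_g|\le m\Bigr\},
\qquad
\delta_i(u)=\frac{\dist(u,Q_i)}{m+2}.
\]
The set $Q_i$ consists of integers and contains $0$. It has at most $(m(2m+1))^r=m^{O(r)}$ elements and can be listed in time $m^{O(r)}\poly(\ell)$. The \emph{window} of $u$ is the interval
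\[
I_i(u)=\bigl(u,\ u+\delta_i(u)\bigr],
\]
which is empty when $u\in Q_i$. A step from $u$ to $u'$ is \emph{long} for agent $i$ if $u'>u+\delta_i(u)$. A swap is long if it changes the utility of its recipient by a long step.

\begin{lemma}[Few long steps]\label{lem:levels}
A nondecreasing sequence of integers in $[0,U]$ has $O(|Q_i|\,m\log U)$ steps that are long for agent $i$.
\end{lemma}

\begin{proof}
Each point of $Q_i$ lies in $[u,u']$ for at most two long steps. Every other long step lies inside a gap $(x,y)$, where $x\in Q_i$ and $y$ is the next point of $Q_i$ or $+\infty$. Fix a gap.

If $u-x\le y-u$, the step multiplies the distance to $x$ by more than $1+\frac1{m+2}$. Otherwise it multiplies the distance to $y$ by less than $1-\frac1{m+2}$. In both cases the distance before the step is $\dist(u,Q_i)$, an integer in $[1,U]$. So each case occurs $O(m\log U)$ times in the gap.
\end{proof}

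\subsection{Random subsets avoid windows}

The next lemma holds for all sets $G$ with the same windows. This is what allows the pool to change during the algorithm.

\begin{lemma}[Anti-concentration]\label{lem:anti}
For every agent $i$, every $G\subseteq M$ and every number $u$,
\[
\Pr\bigl[v_i(G_\theta)\in I_i(u)\bigr]\le(1-\theta)^r .
\]
\end{lemma}

\begin{proof}
Let $\delta=\delta_i(u)$. We may assume $\delta>0$. Call a set $D$ \emph{separated} if the values of any two distinct subsets of $D$ differ by more than $\delta$. The empty set is separated. Let $D$ be an inclusion-maximal separated subset of $G$.

\emph{Case 1: $|D|\ge r$.}
Condition on $G_\theta\setminus D$. The window has length $\delta$, so at most one outcome of $G_\theta\cap D$ puts $v_i(G_\theta)$ in it. Since $\theta\le1/2$, this outcome has probability at most $(1-\theta)^{|D|}\le(1-\theta)^r$.

\emph{Case 2: $|D|<r$.}
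Let $g\in G\setminus D$. By maximality, two distinct subsets of $D\cup\{g\}$ have values within $\delta$ of each other. Exactly one of them contains $g$, because $D$ is separated. Thus $v_i(g)$ is within $\delta$ of a combination of the values in $D$ with coefficients in $\{-1,0,1\}$. The same is trivially true for $g\in D$.

Summing over goods, the value of every subset of $G$ is within $m\delta$ of $Q_i$. If one such value were in $I_i(u)$, we would have $\dist(u,Q_i)\le(m+1)\delta$. But this distance equals $(m+2)\delta$. So the probability is zero.
\end{proof}

\begin{lemma}[Deterministic thinning]\label{lem:thin}
Fix a state, a set $G\subseteq F$, and an agent $a$ who wants $G_\theta$ with probability at least $1/2$. In time $m^{O(r)}\poly(\ell)$ we can compute a subset $R=\Thin(G,a)$ of $G$ such that $a$ wants $R$ and, for every $b\in H$, no $b$-prefix of $R$ has $v_b$-value in $I_b(u_b)$. In particular, a swap resulting from $\Pivot(R)$ is long.
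\end{lemma}

\begin{proof}
For $R\subseteq G$, let
\[
\Phi(R)=\mathbf 1[a\text{ wants }R]-\sum_{b\in H}\ \sum_{T\text{ a $b$-prefix of }G}\mathbf 1\bigl[v_b(R\cap T)\in I_b(u_b)\bigr].
\]
Every $b$-prefix of $R$ equals $R\cap T$ for some $b$-prefix $T$ of $G$. Hence any $R$ with $\Phi(R)>0$ has the required properties. The set $G_\theta\cap T$ is distributed as $T_\theta$, so Lemma~\ref{lem:anti} gives
\[
\mathbb E\,\Phi(G_\theta)\ge\tfrac12-nm(1-\theta)^r\ge\tfrac14 .
\]

We find $R$ by the method of conditional expectations. First compute the windows by listing the sets $Q_b$. After the fate of some goods is fixed, the conditional expectation of $\Phi$ is a known constant plus a signed sum of at most $2nm+1$ probabilities of the form $\Pr[v_i(S_\theta)\le c]$. Approximating these is a knapsack counting problem (compare~\cite{GKMSVV11}). We need only an additive estimate, which is obtained as follows.

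Represent a distribution by a list of $L$ equally likely integers, initially all zero. To process a good $g\in S$, replace each entry $x$ by one copy of $x$ and $\theta^{-1}-1$ copies of $x+v_i(g)$. Then sort the $L\theta^{-1}$ entries and keep those whose position is a multiple of $\theta^{-1}$. The first operation is an exact convolution, so it does not increase the largest error of the distribution function. The second adds at most $1/L$ to that error. The final error is at most $m/L$.

With $L=10m^2(2nm+1)$, every conditional expectation is estimated within $1/(10m)$. Decide the goods one at a time, always choosing the option with the larger estimate. Each decision lowers the true conditional expectation by at most $1/(5m)$. At the end $\Phi(R)\ge\frac14-\frac15>0$.

Finally, a swap gives $b$ a $b$-prefix of $R$ of value greater than $u_b$. This value is not in $I_b(u_b)$, so the swap is long.
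\end{proof}

\subsection{The charity algorithm}

\begin{algorithm}[ht]
\caption{Reducing envy toward the pool}\label{alg:charity}
\begin{algorithmic}[1]
\Require A partial EFX allocation, viewed as a state with $H=N$ and zero thresholds
\While{some agent $a$ has $v_a(F)>(1+\varepsilon)u_a$}
\State $R\gets\Thin(F,a)$
\State $(b,Z)\gets\Pivot(R)$
\State $F\gets(F\setminus Z)\cup A_b$; \ $A_b\gets Z$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:charity}]
Run Algorithm~\ref{alg:charity} from $\A^0$. We have $(1-2\theta)(1+\varepsilon)\ge1$, so the loop condition gives $(1-2\theta)v_a(F)>u_a$. By \eqref{eq:markov}, Lemma~\ref{lem:thin} applies. By Lemma~\ref{lem:swap}, the allocation stays exactly EFX and no utility decreases. Every swap is long, so Lemma~\ref{lem:levels} bounds the number of iterations by $n\,m^{O(r)}\log U$. Each takes time $m^{O(r)}\poly(\ell)$, and $r=O(\varepsilon^{-1}\log(nm))$. The pool condition holds when the loop ends.
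\end{proof}

\begin{remark}
A randomized version never computes $Q_i$. It samples $R=F_\theta$ until $a$ wants $R$, and then swaps. A sample is accepted with probability at least $1/2$, and it has a prefix in a window with probability at most $1/4$. So each swap is long with probability at least $1/2$. This gives the same time bound in expectation and uses polynomial space.
\end{remark}

\section{Adding APS and RMMS guarantees}\label{sec:shares}

Call a set $S$ \emph{robust} for an unassigned agent $d$ if
\[
\bigl(|S|\le4\text{ and }v_d(S)\ge t_d\bigr)\qquad\text{or}\qquad(1-2\theta)v_d(S)\ge t_d .
\]
Then $d$ wants $S_\theta$ with probability at least $1/2$. This follows from $(1-\theta)^4\ge1/2$ in the first case and from \eqref{eq:markov} in the second. Since $\theta\le1/10$, every set of value at least $\frac54t_d$ is robust.

\subsection{A splitter whose bundles survive thinning}

We use the three classes of goods from~\cite{AAM26}, with a different filling rule and a direct price argument.

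\begin{lemma}[Robust splitting]\label{lem:split}
Let $v$ be a valuation with AnyPrice share $\tau$, and let $t>0$. Let $D_1,\ldots,D_k$, where $k<n$, be disjoint bundles of value less than $t$, and let $F$ be the rest of $M$. There is a polynomial-time procedure, which is not given $\tau$, with the following property. If
\[
\tau\ge\Bigl(\frac32-\frac1{4n}\Bigr)t,
\]
it finds $n-k$ disjoint subsets of $F$, each of which either has at most four goods and value at least $t$, or has value at least $\frac54t$.
\end{lemma}

\begin{proof}
Scale so that $t=1$, and call a set of either required kind \emph{finished}. A good is \emph{high} if its value is at least $1$, \emph{medium} if its value is in $[\frac12,1)$, and \emph{small} otherwise. Each $D_j$ contains no high good and at most one medium good.

\paragraph{The procedure.}
Each of the $h$ high goods is a finished singleton, and any two medium goods form a finished pair. Let $q=n-k-h$, and let $c$ be the number of medium goods in $F$. If $q\le0$ or $c\ge2q$, we are done.

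Otherwise form $e=\max\{0,c-q\}$ pairs from the $2e$ least valuable medium goods in $F$. Open $q-e\ge1$ bags, and put the other medium goods of $F$ into different bags as \emph{seeds}. If $e>0$, there are exactly $c-2e=q-e$ seeds, so every bag has one. Fill the bags one after another with the small goods of $F$ in nonincreasing order, closing a bag as soon as it is finished.

Every closed bag has value below $3/2$. If its last good has value below $1/4$, this holds because the bag was previously worth less than $5/4$. Otherwise all its goods are worth at least $1/4$. It then has at most four goods when it first reaches $1$, and it is closed at that moment by a good of value below $1/2$.

Suppose the small goods run out before all bags are closed. Then the bundles $D_j$, the high singletons, the pairs and the bags partition $M$ into $n$ parts. Every bag is worth less than $3/2$, and some bag is worth less than $5/4$. We construct prices that contradict the assumption on $\tau$.

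\paragraph{Weights.}
Let $y$ be the largest value of a paired good, or $0$ if there are no pairs. Give every high good weight $w(g)=1$.
\begin{itemize}[itemsep=1pt]
\item If $y\le3/4$, put $\lambda=2/3$ and give every other good weight $\lambda v(g)$.
\item If $y>3/4$, put $\lambda=1/(3-2y)\in(\frac23,1)$. Give a small good weight $\lambda v(g)$ and a medium good weight $\max\{\frac12,\,1-\lambda(\frac32-v(g))\}$.
\end{itemize}
Write $\varphi(x)=1-\lambda(\frac32-x)$. In the first case $\varphi(x)=\lambda x$. In the second case $\varphi(y)=\frac12$, so paired goods weigh $\frac12$, and every bag has a seed $g$ of weight $\varphi(v(g))$.

In both cases, therefore, a bag $B$ weighs exactly $\varphi(v(B))$ and a pair weighs at most $1$. A bundle $D_j$ also weighs at most $1$. This is immediate unless we are in the second case and $D_j$ contains a medium good, say of value $x$. Its small goods are then worth less than $1-x\le\frac12$, so it weighs at most $\max\{\frac12+\frac\lambda2,\,1-\frac\lambda2\}<1$. Since one bag weighs less than $\varphi(5/4)=1-\lambda/4$,
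\[
w(M)<n-\lambda/4 .
\]

Now let $v(S)\ge\tau$. If $S$ contains a high good, or two medium goods in the second case, then $w(S)\ge1$. In all other situations $w(S)\ge\varphi(v(S))$; for a set of small goods this uses $\lambda\ge2/3$. Hence
\[
w(S)\ge1-\frac{\lambda}{4n}>\frac{w(M)}n .
\]
Under the prices $w(g)/w(M)$, no bundle of value at least $\tau$ costs at most $1/n$. This contradicts the definition of $\tau$.
\end{proof}

For RMMS we use the approximation scheme for max-min partitioning under one additive valuation~\cite{W97,AAWY98}. For fixed $\theta$, it finds in polynomial time a partition into a given number of bundles whose minimum value is at least $1-\theta$ times the optimum. The degree of the polynomial does not depend on $\theta$.

Given a state and a divider $d\in P$, the routine $\Divide(d)$ runs both this scheme and the procedure of Lemma~\ref{lem:split} on the pool. It returns $p$ disjoint robust sets if either method produces them, and it \emph{fails} otherwise. Put $\kappa=\min\{\theta,1/(6n)\}$.

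\begin{lemma}[A failure permits a lower threshold]\label{lem:fail}
If $\Divide(d)$ fails, then
\[
(1-\kappa)t_d\ge\max\{\tfrac23\tau_d,\ (1-\varepsilon)\rho_d\}.
\]
\end{lemma}

\begin{proof}
By (I2), the assigned bundles can serve as $D_1,\ldots,D_k$ in Lemma~\ref{lem:split}. Failure therefore implies $\tau_d<\frac32(1-\frac1{6n})t_d$, which gives the first bound.

Suppose $t_d\le(1-3\theta)\rho_d$. Then $d$ values all assigned bundles below $\rho_d$, so the pool has a $p$-partition with minimum value at least $\rho_d$. The scheme returns bundles of value at least $(1-\theta)\rho_d$. They are robust because $(1-2\theta)(1-\theta)\ge1-3\theta$. So failure implies $t_d>(1-3\theta)\rho_d$, and hence $(1-\kappa)t_d\ge(1-4\theta)\rho_d\ge(1-\varepsilon)\rho_d$.
\end{proof}

\subsection{The combined algorithm}

\begin{algorithm}[ht]
\caption{Exact partial EFX with share guarantees}\label{alg:shares}
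\begin{algorithmic}[1]
\State For each $i$, set $t_i\gets v_i(M)/n$ if $s_i>0$, and $t_i\gets0$ otherwise
\State Start from the initial state
\While{$P\ne\varnothing$}
\State Choose $d\in P$
\If{$\Divide(d)$ returns sets $G_1,\ldots,G_p$}
\State Perform a round on $\Thin(G_1,d),\ldots,\Thin(G_p,d)$
\Else
\State Set $t_d\gets(1-\kappa)t_d$ and restart from the initial state
\EndIf
\EndWhile
\State Apply Algorithm~\ref{alg:charity}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:shares}]
In Algorithm~\ref{alg:shares} we always have $t_i\ge\max\{\frac23\tau_i,(1-\varepsilon)\rho_i\}$. This holds initially by \eqref{eq:chain}, and Lemma~\ref{lem:fail} preserves it. Only an agent with $s_d>0$ can be a divider, and she has $\tau_d\ge1$. Her threshold thus stays in $[\frac23,U]$. So there are $O(n\kappa^{-1}\log U)$ restarts, and all thresholds have polynomial encoding length.

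Between restarts, assigned agents stay assigned and their utilities change only through swaps. The sets $G_j$ are robust, so by Lemma~\ref{lem:thin} these swaps are long. By Lemma~\ref{lem:levels}, there are at most $n\,m^{O(r)}\log U$ rounds between restarts. When the loop ends, (I1) and (I3) give a partial EFX allocation that meets all thresholds. Theorem~\ref{thm:charity} then adds the pool condition without lowering any utility.
\end{proof}

\section{Polynomial time for a fixed number of agents}\label{sec:fixed}

For fixed $n$ we group the goods into a bounded number of blocks, and we only allocate prefixes of unions of blocks. This limits the number of possible utilities. Taking a prefix cuts blocks, and the cut-off goods cannot be offered to anyone else. We choose the blocks so that these goods have little value to \emph{every} agent.

We may assume $\varepsilon\le1/(3n)$. Then \eqref{eq:chain} gives $(1-\varepsilon)\rho_i\ge\frac23\tau_i$, so the APS guarantee follows from the RMMS guarantee. Put $\gamma=\varepsilon/(24n)$.

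\subsection{Blocks}

A good $g$ is \emph{heavy} if $v_i(g)>\gamma s_i$ for some agent $i$, and \emph{light} otherwise. Each agent makes at most $n/\gamma$ goods heavy, also when $s_i=0$. The light goods are together worth at most $ns_i$ to agent $i$.

For each ordered pair $(a,b)$ of distinct agents, sort the light goods by nondecreasing ratio $v_b(g)/v_a(g)$, taken to be $+\infty$ when $v_a(g)=0$. Cut this list into consecutive \emph{$(a,b)$-slabs}, ending a slab as soon as its $v_a$-value reaches $\gamma s_a$. If $s_a=0$, use a single slab. There are at most $n/\gamma+1$ slabs, each of $v_a$-value at most $2\gamma s_a$.

The \emph{blocks} are the heavy singletons and the classes of the common refinement of all slab partitions. Their number is at most
\[
B=n^2/\gamma+(n/\gamma+1)^{n^2}.
\]
A block of light goods is worth at most $2\gamma s_a$ to every agent $a$.

\begin{lemma}[Small leftovers]\label{lem:left}
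In any state, let $W\subseteq F$ be a wanted union of blocks such that $W\setminus C$ is not wanted for any block $C\subseteq W$. If $(b,Z)=\Pivot(W)$, then $v_a(W\setminus Z)\le4\gamma s_a$ for every agent $a$.
\end{lemma}

\begin{proof}
Let $L=W\setminus Z$, and assume it is nonempty. Agent $b$ wants $W\setminus L$ but not $W\setminus C$, so
\begin{equation}\label{eq:left}
v_b(L)<v_b(C)\qquad\text{for every block }C\subseteq W.
\end{equation}
In particular $L$ contains no whole block, so all its goods are light. Applying \eqref{eq:left} to a block that meets $L$ proves the claim for $a=b$.

Let $a\ne b$, let $\Sigma$ be the first $(a,b)$-slab that meets $L$, and let $\alpha$ be the largest ratio in $\Sigma$. Since $v_a(\Sigma)\le2\gamma s_a$, it suffices to show $v_a(L\setminus\Sigma)\le2\gamma s_a$. Every good in $L\setminus\Sigma$ has ratio at least $\alpha$. If $\alpha=+\infty$, these goods are worthless to $a$. Otherwise take a block $C\subseteq\Sigma$ that meets $L$. Then $C\subseteq W$, and
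\[
\alpha\,v_a(L\setminus\Sigma)\le v_b(L)<v_b(C)\le\alpha\,v_a(C)\le2\alpha\gamma s_a .
\]
The strict inequality forces $\alpha>0$, and we divide by $\alpha$.
\end{proof}

\subsection{The algorithm on blocks}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We apply $\Pivot$ only to unions of blocks. Before each call we remove whole blocks as long as the set stays wanted, which yields a set $W$ as in Lemma~\ref{lem:left}. An agent who receives the resulting set $Z$ \emph{locks} all blocks of $W$ until she gives up $Z$. Only unlocked blocks are offered. Let $F^\circ\subseteq F$ be their union. By Lemma~\ref{lem:left},
\begin{equation}\label{eq:locked}
v_a(F\setminus F^\circ)\le4n\gamma s_a\qquad(a\in N).
\end{equation}
Every swap gives its recipient $b$ a strictly better $b$-prefix of a union of blocks. So at most $nm2^B$ swaps occur between restarts.

\paragraph{Division.}
A divider $d$ searches exhaustively for $p$ disjoint unions of unlocked blocks, each worth at least $t_d$. We claim that she succeeds if $t_d\le(1-\varepsilon/2)\rho_d$. Since $s_d\le2\rho_d$, this condition implies $t_d\le\rho_d-6n\gamma s_d$.

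By (I2), the pool has a $p$-partition with all values at least $\rho_d$. Remove the locked goods. By \eqref{eq:locked}, each part is still worth at least $t_d+2\gamma s_d$. Let $z_j$ be the value of the light goods left in part $j$. Keep the heavy goods in their parts, take out the light goods, and refill the parts one after another with whole unlocked light blocks until each reaches $t_d$. A block is worth at most $2\gamma s_d$, so part $j$ uses light value at most $z_j$. The supply is $\sum_jz_j$, so every part is filled. This proves the claim.

\paragraph{Meeting the shares.}
Initialize the thresholds as in Algorithm~\ref{alg:shares}, and perform rounds on the sets found by the dividers. If a divider $d$ fails, multiply $t_d$ by $1-\varepsilon/2$ and restart with all blocks unlocked. The claim shows that $t_d\ge(1-\varepsilon)\rho_d$ is preserved. A divider has $\rho_d\ge1/2$, so there are $O(n\varepsilon^{-1}\log U)$ restarts. Eventually every agent is assigned and $u_i\ge(1-\varepsilon)\rho_i$.

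\paragraph{Reducing the pool.}
While $F^\circ$ is wanted, apply the modified pivot to it and swap. At the end, \eqref{eq:locked} gives
\[
v_a(F)\le u_a+4n\gamma s_a\le u_a+\tfrac\varepsilon3\rho_a\le(1+\varepsilon)u_a .
\]
The allocation is EFX by (I3). Each exhaustive search examines at most $(n+1)^B$ assignments of blocks, so the total time is $f(n,\varepsilon)\poly(\ell)$.
\end{proof}

\section{Polynomial time for any number of agents}\label{sec:poly}

If the divider can offer $n$ bundles in place of $p$, an admission can be forced without a long sequence of swaps. As in~\cite{CGH19}, we let a fixed family of bundles shrink one good at a time. The spare bundles absorb all the trimming, as in envy-free cake cutting with free disposal~\cite{SHA16}.

\begin{lemma}[Admission from spare bundles]\label{lem:spare}
Suppose the pool contains $n$ given disjoint sets, each wanted by an unassigned agent. In polynomial time we can reach a state with more assigned agents, in which no previously assigned agent has lost value.
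\end{lemma}

\begin{proof}
Shrink each set to one that is inclusion-minimal among the sets wanted by an unassigned agent. Call the results $Y_1,\ldots,Y_n$. Mark all agents of $H$ as waiting, and repeat the following while some agent $i$ is waiting.

Agent $i$ maximizes $v_i(Y_j\setminus\{g\})$ over all $j$ and $g\in Y_j$. If the maximum is at most her original utility $u_i$, she settles on her original bundle. Otherwise we delete the maximizing good $g$ from $Y_j$, and she settles on the new $Y_j$. In that case an agent previously settled on $Y_j$ becomes waiting again.

An agent becomes waiting again only when a good is deleted, so there are at most $n+m$ steps. When an agent settles, her bundle is worth at least $u_i$ to her, and at least as much as every proper subset of every current $Y_j$. This remains true while she stays settled, because the sets $Y_j$ only shrink. Hence the final bundles satisfy (I1) and (I3). By minimality, no unassigned agent wants a set $Y_j$ that has lost a good, so (I2) holds too.

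A set that has lost a good always has an agent settled on it. At least $n-|H|=p$ sets are therefore untouched. They lie in the pool, are safe in the new state, and are wanted by unassigned agents. Apply Lemma~\ref{lem:admit} to $p$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Set $t_i=\frac K{2K+1}s_i$ and start from the initial state. While $P\neq\varnothing$, choose $d\in P$ and write $s=s_d$ and $t=t_d$. Agent $d$ fills bags with the pool goods in her order, closing each bag when it reaches $t$. Call a closed bag \emph{short} if it has at most $K$ goods.

We claim that there are at least $p$ short bags or at least $n$ closed bags. Every closed bag has truncated value at most $s$, since it is a singleton or is worth less than $2t<s$. In a closed bag that is not short, the last good is worth less than $t/K$. Such a bag is therefore worth less than $(1+1/K)t=s-t$. The goods in no closed bag are together worth less than $t\le s-t$. By (I2), each of the $n-p$ assigned bundles is worth less than $t$. If there were $q<p$ short bags and fewer than $n$ closed bags, then
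\[
ns=\bar v_d(M)\le qs+(n-q)(s-t)+(n-p)t=ns-(p-q)t<ns,
\]
a contradiction.

If there are $n$ closed bags, apply Lemma~\ref{lem:spare}. Otherwise perform a round on $p$ short bags. A swap in such a round gives its recipient a strictly better bundle of at most $K$ goods. Utilities never decrease, so there are at most $n(m+1)^K$ swaps. Every other iteration assigns a new agent. At the end, (I1) and (I3) prove the theorem.
\end{proof}

\section{Conclusion}

For additive valuations, exact partial EFX can be combined in quasi-polynomial time with a pool that is unenvied up to a factor $1+\varepsilon$, with $2/3$ of APS, and with $1-\varepsilon$ of RMMS, for every fixed $\varepsilon$. The time is polynomial for a fixed number of agents. For arbitrarily many agents, polynomial time suffices for exact partial EFX with any fixed fraction of TPS below $1/2$.

Two questions remain. The first is whether Theorems~\ref{thm:charity} and~\ref{thm:shares} hold with a polynomial running time for arbitrary $n$. The logarithm in our exponent comes from the union bound in Lemma~\ref{lem:thin}. The second is whether the pool can be made exactly unenvied, or reduced to fewer than $n$ goods, within similar time bounds. Thinning needs a margin by which the pool is envied, so it does not settle this.

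\end{document}
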